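# Super-Halley method and the composition identities for quadratic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a quadratic equation, one step of Super-Halley method is two steps of Newton's method. We find all the composition identities among Newton's method, Schröder's method and Gander's third order methods (with analytic weight) that hold for every quadratic operator in Banach spaces. They are generated by this identity and a reflection symmetry, and if Schröder's method is left out only the first remains. We also prove an alternative for each system of $n$ quadratic equations in $\mathbb C^n$ with $2^n$ simple solutions. Either it splits into $n$ scalar equations, or no Gander method has order greater than four and Super-Halley method is the only rational Gander method that does not generate a free semigroup with Newton's method.

*Keywords:* Quadratic equation; Newton's method; Super-Halley method; Order of convergence; Free semigroup

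## 1. Introduction

Let $X$ and $Y$ be complex Banach spaces and let $F:X\to Y$ be a quadratic operator, that is, a continuous polynomial of degree at most two. Near a simple zero $x^*$ (one where $F'(x^*)$ is invertible), the Newton correction and the degree of logarithmic convexity are

$$u(x)=F'(x)^{-1}F(x),\qquad L_F(x)=F'(x)^{-1}F''(u(x),\cdot\,).$$

Each function $H$ holomorphic at $0$ defines near $x^*$ an iteration map

$$G_H(x)=x-H(L_F(x))\,u(x). \tag{1}$$

Newton's method $N$ has $H=1$, and Schröder's method $Q$ has $H(s)=1/(1-s)$. Let $\mathcal G$ be the class of functions with $H(0)=1$ and $H'(0)=1/2$. They give methods of order at least three [5], which we call *Gander methods*. Among them are Halley's method $T$, Super-Halley method $S$ and Euler's method $E$:

$$H_T(s)=\frac{2}{2-s},\qquad H_S(s)=1+\frac{s}{2(1-s)},\qquad H_E(s)=\frac{2}{1+\sqrt{1-2s}}.$$

Gutiérrez and Hernández [7, Theorem 2.7] proved that $S=N\circ N$ for scalar quadratics. In that setting there are many such identities. For instance, $N$ and $T$ commute, and any number of Newton steps can be merged into one step of type (1). Rules of this kind are used for the matrix sign function [8, Chapter 5] and for other structured iterations [11]. The identity $S=N\circ N$ remains true for systems, because a Super-Halley step consists of two Newton steps on the quadratic Taylor model (see Ref. [6]). We ask which of the other identities remain true, and for which equations.

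The closest result we know on the methods (1) is that of Ezquerro, Hernández and Romero [3], who found a family with R-order at least four for quadratic operators. Identities between maps have been studied for power series in one variable [12], and for rational functions and polarized morphisms [2]. These results do not cover Newton's map of a system, which in general has points of indeterminacy.

In Section 3 we determine all the identities among $N$, $Q$ and the Gander methods that hold for every quadratic operator (Theorem 3.5). In Section 4 we fix one system in $\mathbb C^n$ with $2^n$ simple zeros, which is the generic case. Unless its zeros are the vertices of a parallelepiped, no Gander method exceeds order four, and $S$ is the only Gander method with rational $H$ that satisfies any identity with $N$ (Theorem 4.5). For a fixed system, we do not classify the identities that involve several different Gander methods.

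Throughout, maps are regarded as germs at a simple zero. A *word* is a finite composition of given maps. Two maps *satisfy an identity* if two different words in them are the same germ; otherwise they generate a free semigroup. The *order* of a series is the lowest degree that occurs in it. The order of a method is that of its Taylor series at $x^*$, without the constant term.

## 2. Identities for scalar equations

Every scalar quadratic with simple roots is equivalent to $p(t)=(t^2-1)/2$. We use the classical variable $z$ given by $t=(1+z)/(1-z)$ (see Ref. [14]), in which

$$u=\frac{2z}{1-z^2},\qquad L_p=\ell(z):=\frac{2z}{(1+z)^2}.$$

Let $R_H$ be the map $G_H$ written in this variable.

**Lemma 2.1.** *We have*

$$H(\ell(z))=1+z-\Delta_H(z),\qquad \Delta_H(z)=\frac{(1-z^2)R_H(z)}{z\,(1-R_H(z))}. \tag{2}$$

*Hence $H\mapsto R_H$ is a bijection from $\mathcal G$ onto the holomorphic germs that are $O(z^3)$. The methods $N,Q,T,S,E$ become $z^2,-z^2,z^3,z^4,0$, respectively.*

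**Proof.** Divide $t-G_H(t)=2(z-R_H)/((1-z)(1-R_H))$ by $u$ to obtain (2). The germ $\ell$ is invertible, and $H\in\mathcal G$ means $H(\ell(z))=1+z+O(z^2)$. The five examples follow by substitution. □

So in the scalar case any composition of Gander methods is again a Gander method.

Part (i) of the next lemma is known (see Ref. [12, Theorem 2.5]). We recall the argument because we need it for part (ii).

**Lemma 2.2.** *Let $R$ and $m$ be non-zero formal power series, $R$ of order $d\ge2$, and let $\gamma\ne0$.*

*(i) If $z^2$ and $R$ satisfy an identity, then $R=\alpha z^d$.*

*(ii) If $(z,w)\mapsto(z^2,\gamma zw)$ and $(z,w)\mapsto(R(z),m(z)w)$ satisfy an identity, then also $m=\beta z^{d-1}$.*

**Proof.** Common letters can be cancelled on the right of an identity. Neither word becomes empty, since each letter has order at least two in $z$. So we may assume that the two words apply different maps first. Call *gap* of a non-zero series the difference between its two lowest exponents, or $\infty$ for a monomial.

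(i) If $R$ has finite gap $k$, every word has gap at least $k$. A word that applies $z^2$ first then has gap at least $2k$, while one that applies $R$ first has gap exactly $k$. This is a contradiction.

(ii) By (i), a word has the form $(\alpha' z^\nu,M(z)w)$. Let $\nu_j$ be the product of the orders of the letters applied before the $j$th one. The $j$th letter contributes to $M$ a multiple of $z^{\nu_j}$ if it is the first map, and a factor $m(\alpha_jz^{\nu_j})$, $\alpha_j\neq0$, if it is the second. The same comparison of gaps gives $m=\beta z^q$. Then

$$\operatorname{ord}M=\nu-1+(q-d+1)\,\nu\sigma,\qquad \sigma=\nu^{-1}\sum\nu_j,$$

where the sum is over the occurrences of the second map.

If $q\ne d-1$, both words have the same pair $(\nu,\sigma)$. The empty word has $\sigma=0$, and one more letter on the left changes $\sigma$ to $\sigma/2$ or to $(\sigma+1)/d$. These two functions send $[0,1/(d-1))$ into disjoint subintervals of itself. So $(\nu,\sigma)$ determines the leftmost letter and, by induction, the whole word. This is again a contradiction. □

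## 3. Identities in Banach spaces

Let $J(x)=x-2u(x)$ be the reflection of $x$ in the point $N(x)$, and put

$$H^*(s)=2-H\Big(\frac{s}{2s-1}\Big).$$

This is an involution that preserves $\mathcal G$ and fixes $1$ and $H_S$.

**Theorem 3.1.** *For every quadratic operator, near a simple zero,*

$$S=N\circ N,\qquad Q=J\circ N,\qquad J\circ J=\mathrm{id},\qquad G_H\circ J=G_{H^*}. \tag{3}$$

*In particular $G_H\circ Q=G_{H^*}\circ N$ and $S=N\circ Q$.*

**Proof.** Write $u=u(x)$, $L=L_F(x)$ and $y=x-\theta u$. Taylor's formula gives

$$F(y)=F'(x)\big[(1-\theta)u+\tfrac12\theta^2Lu\big],\qquad F'(y)=F'(x)(I-\theta L). \tag{4}$$

For $\theta=1$ we get $u(y)=\frac12(I-L)^{-1}Lu$, which yields the first two identities. For $\theta=2$ we get $u(y)=-u$ and $L_F(y)=L(2L-I)^{-1}$. This yields the fourth, and the third is its case $H=2$. □

**Note.** The case $N\circ J=N$ is the central symmetry of the fibres of Newton's map, known for two equations from Hubbard and Papadopol [9].

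To show that the list (3) is complete, we move $x^*$ to the origin and multiply $F$ by $F'(x^*)^{-1}$. The methods do not change, and

$$F(x)=x+\tfrac12x^2,\qquad\text{where}\quad xy:=F'(x^*)^{-1}F''(x,y). \tag{5}$$

This product is commutative but in general not associative.

Let $\mathcal A$ be the space of formal series in the commutative, non-associative monomials $e,\ e^2,\ ee^2,\ e(ee^2),\ e^2e^2,\dots$ of one indeterminate $e$. We write $f\circ g$ for the result of substituting $g$ for $e$ in $f$. Series of order one are invertible under this operation.

Expanding $F'(x)^{-1}$ and $H$ in (1), we obtain a series $g_H\in\mathcal A$, independent of $F$, such that $g_H(x)$ is the Taylor series of $G_H$. It depends affinely on $H$, and composition of maps corresponds to substitution. We write $g_N,g_S,g_J$ for the series of $N,S,J$. Thus $g_J=-e+\cdots$ and $g_N=\frac12e^2+\cdots$. For $H\in\mathcal G$, write $H-H_S=h_2s^2+h_3s^3+\cdots$. Since $S=N\circ N$,

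$$g_H=\begin{cases}-h_2\,ee^2+\cdots,& h_2\ne0,\\[2pt] \tfrac18e^2e^2-h_3\,e(ee^2)+\cdots,&h_2=0.\end{cases} \tag{6}$$

We need three lemmas. The first shows that the matrix square root equation detects every non-zero series.

**Lemma 3.2.** *Let $g\in\mathcal A$ be non-zero and homogeneous of degree $m$. There is a positive diagonal matrix $D=\operatorname{diag}(d_0,\dots,d_m)$ such that $g$ does not vanish identically for the product (5) of $F(W)=W^2-D^2$ at the zero $D$.*

**Proof.** The product (5) of two matrices $V$ and $W$ has entries $(VW+WV)_{ij}/(d_i+d_j)$. Let $V$ have ones on the first superdiagonal and zeros elsewhere. For a complete bracketing $\pi$ of $m$ ordered factors put

$$w_\pi=\prod (d_i+d_j)^{-1},$$

with one term for each bracket, where that bracket encloses the factors $i+1,\dots,j$. By induction, the $(0,m)$ entry of a monomial of degree $m$ in $V$ is a combination, with positive coefficients, of the $w_\pi$ for the bracketings that represent this monomial. So it suffices to show that the rational functions $w_\pi$ are linearly independent.

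This is clear for $m\le2$. In a linear relation, let $d_k\to\infty$, where $0<k<m$. The bracketings that survive are those in which no bracket begins or ends between the factors $k$ and $k+1$, that is, those in which these two factors are multiplied directly. After removing the common term $(d_{k-1}+d_{k+1})^{-1}$, we have a relation for $m-1$ factors, whose coefficients vanish by induction. Every bracketing survives for some $k$. □

The second lemma rests on the argument behind Shirshov's theorem that subalgebras of free commutative algebras are free [15].

**Lemma 3.3.** *Let $f,g,U,V\in\mathcal A$ be non-zero.*

*(i) $\operatorname{ord}(U\circ f)=\operatorname{ord}U\cdot\operatorname{ord}f$. In particular, $f$ can be cancelled on the right.*

*(ii) If $U\circ f=V\circ g$ and $\operatorname{ord}f\le\operatorname{ord}g$, then $g=P\circ f$ for some $P\in\mathcal A$.*

**Proof.** Let $a,b$ be non-zero and homogeneous, with $\deg a\le\deg b$ and $b$ not a polynomial in $a$. We claim that the monomials in $a,b$ are linearly independent.

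Different unordered pairs of monomials in $e$ have different products, so multiplication is injective on the symmetric square of the space of polynomials. Hence if $v_1,\dots,v_r$ are independent, so are the products $v_iv_j$, $i\le j$. If the claim holds below some degree, the monomials in $a,b$ of that degree with at least two factors are therefore independent. A relation in that degree must then contain $a$ or $b$ itself. If it contains $b$, it expresses $b$ as a polynomial in $a$. If it contains $a$ but not $b$, it has no other term. Both are impossible, and the claim follows.

The same argument shows that the monomials in $a$ alone are independent. Taking for $a$ the lowest homogeneous part of $f$, we obtain (i).

For (ii), if the lowest part of $g$ is a polynomial $P_1(a)$, subtract $P_1\circ f$ from $g$ and repeat. The order increases at each step. So either $g=P\circ f$, or $g=P\circ f+h$, where the lowest part $b$ of $h$ is as in the claim.

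In the second case $\Phi(f,h)\ne0$ for every non-zero series $\Phi(e,e')$ in two indeterminates. Indeed, give them the weights $\deg a$ and $\deg b$, and apply the claim to the part of lowest weight. But

$$\Phi(e,e')=V(P(e)+e')-U(e)$$

vanishes at $(f,h)$, while $\Phi(0,e')=V(e')\ne0$. So the second case cannot occur. □

The third lemma singles out Super-Halley method.

**Lemma 3.4.** *Suppose $H(0)=K(0)=1$ and $g_K=P\circ g_H$ with $P\in\mathcal A$. Then*

$$K-H_S=\rho\,(H-H_S),$$

*where $\rho$ is the coefficient of $e$ in $P$.*

**Proof.** Take $F(t,w)=(t,w+tw)$ on $\mathbb C^2$, whose product is $(t,w)(t',w')=(0,tw'+t'w)$. With $s=t/(1+t)$ we find $u=(t,(1-s)w)$ and $L_F^ku=(0,2s^k(1-s)w)$ for $k\ge1$. Therefore

$$G_H(t,w)=\big(0,\ 2(1-s)(H_S(s)-H(s))\,w\big).$$

The square of this vector is zero, so $P$ acts on it as multiplication by $\rho$. □

**Theorem 3.5.** *For two words in $N$, $Q$, $J$ and the Gander methods, the following are equivalent.*

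*(i) They agree near every simple zero of every quadratic operator.*

*(ii) They agree near the zero $D$ of $W^2-D^2$, for all positive diagonal matrices $D$ of all sizes.*

*(iii) One can be transformed into the other by the identities (3).*

**Proof.** Clearly (iii) implies (i), and (i) implies (ii). Assume (ii). By Lemma 3.2 the two words have the same series in $\mathcal A$.

Replace each $S$ by $N\circ N$ and each $Q$ by $J\circ N$, and absorb each $J$ into the letter on its left, if there is one. Both words take the reduced form

$$J^{\varepsilon}\circ G_{H_r}\circ\cdots\circ G_{H_1},\qquad \varepsilon\in\{0,1\},\quad H_j\in\{1\}\cup(\mathcal G\setminus\{H_S\}).$$

We show by induction on $r$ that reduced words with the same series are identical. The order is one exactly when $r=0$, and $g_J\ne e$. So we may assume $r\ge1$ in both words.

Let $G_H$ and $G_K$ be their rightmost letters, with $\operatorname{ord}g_H\le\operatorname{ord}g_K$. By Lemmas 3.3 and 3.4,

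$$g_K=P\circ g_H,\qquad K-H_S=\rho(H-H_S),$$

and $\rho\ne0$ because $K\ne H_S$.

Suppose $\rho\ne1$. Since $g_K=\rho g_H+(1-\rho)g_S$, we have

$$g_N\circ g_N=g_S=\frac{P-\rho e}{1-\rho}\circ g_H.$$

As $\operatorname{ord}g_N=2\le\operatorname{ord}g_H$, the same two lemmas give $H-H_S=\rho'(1-H_S)$, with $\rho'\ne0$. Hence

$$H'(0)=\frac{1-\rho'}2\ne\frac12,\qquad K'(0)=\frac{1-\rho\rho'}2\ne\frac12.$$

So neither function is in $\mathcal G$. Then $H=K=1$ and $\rho=1$, a contradiction.

Thus $\rho=1$ and $K=H$. We cancel this letter and apply the induction hypothesis. □

**Corollary 3.6.** *Two compositions of Newton and Gander steps agree for all quadratic operators if and only if they become identical when each $S$ is replaced by $N\circ N$. In particular, $N\circ N$ is the only composition of two or more such steps that equals a fixed Gander method for all quadratic operators.*

**Proof.** After the replacement the words are reduced. □

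One might hope to recover the scalar identities by leaving the class (1). The usual multipoint methods, such as those of Traub and Jarratt, also have expansions in $\mathcal A$. The next result covers all methods with such an expansion. It shows, for instance, that no series of order three commutes with $g_N$.

**Theorem 3.7.** *A non-zero series $g\in\mathcal A$ of order at least two satisfies an identity with $g_N$ if and only if $g=g_N^{\circ k}$ or $g=g_J\circ g_N^{\circ k}$ for some $k\ge1$.*

**Proof.** In both cases $g_N\circ g=g_N^{\circ(k+1)}$.

Conversely, write $g=P\circ g_N^{\circ k}$ with $k\ge0$ maximal. The identity becomes an equality between two different words in the letters $P$ and $g_N$. Cancel their common letters on the right. If one word becomes empty, the other has order one. Then $\operatorname{ord}P=1$, so $k\ge1$, and that word is the single letter $P$. Hence $P=e$.

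Otherwise $U\circ g_N=V\circ P$ for some words $U,V$, possibly empty. By Lemma 3.3 and the maximality of $k$, we have $\operatorname{ord}P=1$. So $k\ge1$, and $V$ is not empty and has $g_N$ as its rightmost letter. Lemma 3.3 now gives $g_N\circ P=P_1\circ g_N$.

Regard $u=e+\cdots$ as an element of $\mathcal A$, and put $\varphi=2e+e^2$. By (4), $u^2=\varphi\circ g_N$. Hence the series $w=u\circ P\circ u^{-1}$, with inverses taken under substitution, satisfies

$$w^2=(\varphi\circ P_1\circ\varphi^{-1})\circ e^2.$$

Write $w=\alpha e+w_j+\cdots$, with $\alpha\neq0$ and $w_j$ the first non-zero part of degree $j\ge2$, if there is one. The left side has the part $2\alpha\,ew_j$ in degree $j+1$. But no monomial on the right is the product of $e$ and a monomial of degree at least two. So $w=\alpha e$, that is, $u\circ P=\alpha u$.

Finally, apply $g$ to the scalar equation. By Lemma 2.2(i), $P$ is $z\mapsto\alpha z$ there, and $u=2z/(1-z^2)$ forces $\alpha^2=1$. Since $u\circ g_J=-u$, we conclude that $P=e$ or $P=g_J$. □

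## 4. Identities for a fixed equation

We now fix $F$ and assume that, besides the simple zero $x^*$, it has another zero $y^*$. In the normalization (5), $a=-y^*/2$ is a non-zero idempotent: $a^2=a$.

An algebra is *power-associative* if each element generates an associative subalgebra, as happens in Jordan algebras. We use two results of Albert on commutative algebras over $\mathbb C$ (see Refs. [1] and [13, Chapter V]).

(A1) The identity $x^2x^2=x(xx^2)$ implies power-associativity.

(A2) If $A$ is power-associative and $a$ is an idempotent, then $A=A_0\oplus A_{1/2}\oplus A_1$, where $A_\lambda=\{x:ax=\lambda x\}$. Moreover, $A_0$ and $A_1$ are subalgebras and $A_0A_1=0$.

**Theorem 4.1.** *Let $F$ have a simple zero $x^*$ and at least one other zero. Some Gander method has order at least five at $x^*$ if and only if the product (5) is power-associative. In that case every identity among the maps (1) for the scalar equation holds for $F$ near $x^*$.*

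**Proof.** Suppose the order is at least five. Evaluating (6) at $a$ gives $h_2=0$ and $h_3=1/8$. Then $x^2x^2=x(xx^2)$ for all $x$, and (A1) applies.

Conversely, in a power-associative algebra every monomial of degree $k$ in $x$ equals $x^k$. So the Taylor series of any word is obtained by substituting $x$ in its scalar Taylor series. Identities are preserved, and the method with $R_H=z^5$ has order at least five. □

To exclude identities, we linearize the methods along the line through $x^*$ and $y^*$. Linearization at an idempotent is a standard tool for algebras with identities [16], and it has been applied to commuting homogeneous polynomial maps [4]. Suppose that

$$F'(y^*)v=-\mu F'(x^*)v,\qquad v\ne0,\quad\mu\notin\{0,1,-1\}. \tag{7}$$

Then $av=\lambda v$ with $\lambda=(1+\mu)/2$, the vectors $a$ and $v$ are independent, and

$$\kappa:=\lambda(\lambda-1)\mu\ne0.$$

Put $x(z,w)=\frac{2z}{1-z}\,a+wv$ and $b(z)=\frac{1+\mu z}{1-z}$. Let $\zeta(z)$ be the solution of $(1+\mu z^2)\zeta=\lambda z(1+\zeta^2)$ that vanishes at $0$:

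$$\zeta=\lambda z+\lambda(\lambda-1)^2z^3\big(1+(2\lambda^2-\mu)z^2+O(z^4)\big). \tag{8}$$

**Lemma 4.2.** *Under (7), $G_H(x(z,w))=x\big(R_H(z),m_H(z)w\big)+O(w^2)$, where*

$$(\lambda-1)\,b\,m_H=\mu(\lambda z-\zeta)+\mu\Delta_H(\zeta)-\lambda\frac{1-\mu z^2}{1-z^2}\Delta_H(z). \tag{9}$$

*For Newton's method, $m_N(z)=2\lambda z/((1+z)(1+\mu z))$.*

**Proof.** Modulo $w^2$, a monomial in $x(z,w)$ involves only the rules $a^2=a$ and $av=\lambda v$. So we may compute in the plane algebra with these rules and $v^2=0$. With $t=(1+z)/(1-z)$ we have $b=1+\lambda(t-1)$, and the operator is

$$F(t,w)=\big(\tfrac12(t^2-1),\ bw\big). \tag{10}$$

Put $u_1=2z/(1-z^2)$, $\xi=u_1/t=\ell(z)$ and $\eta=\lambda u_1/b$. The definition of $\zeta$ says that $\eta=\ell(\zeta)$. We find

$$u=\begin{pmatrix}u_1\\(1-\eta)w\end{pmatrix},\qquad L_F=\begin{pmatrix}\xi&0\\ \lambda w(1-\xi-\eta)/b&\eta\end{pmatrix}.$$

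The formula for a function of a triangular matrix gives

$$m_H=1-(1-\eta)H(\eta)-C\,\big(H(\eta)-H(\xi)\big),\qquad C=\frac{\eta(1-\xi-\eta)}{\eta-\xi}.$$

In particular $m_N=\eta$. Direct calculation shows that

$$b(1-\eta)=\frac{1+\mu z^2}{1-z^2},\qquad bC=\frac{\lambda}{\lambda-1}\,\frac{1-\mu z^2}{1-z^2},$$

and the sum of these two functions is $\mu/(\lambda-1)$. Hence

$$(\lambda-1)\,b\,m_H=(\lambda-1)b+\lambda\frac{1-\mu z^2}{1-z^2}H(\xi)-\mu H(\eta).$$

Substituting (2) at $z$ and at $\zeta$, we obtain (9). □

**Theorem 4.3.** *Let $x^*$ be a simple zero and $y^*$ another zero of a quadratic operator $F$. Suppose that $F'(x^*)^{-1}F'(y^*)$ has an eigenvalue outside $\{0,1,-1\}$. Then, at $x^*$, Newton's method and any Gander method other than $S$ and $E$ generate a free semigroup.*

**Proof.** Suppose that $N$ and $G_H$ satisfy an identity. By Lemma 4.2, so do the maps $(z^2,m_Nw)$ and $(R_H,m_Hw)$. Since $R_H\ne0$, Lemma 2.2(i) gives $R_H=\alpha z^d$. Here $d\ge3$, and $(d,\alpha)\ne(4,1)$ because $H\ne H_S$.

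Put $\Psi_H=(1+\mu z^2)\,b\,m_H$. From $\Delta_E=0$, (8) and (9), and from $m_S(z)=m_N(z)m_N(z^2)$, we get

$$\Psi_E=-\kappa z^3\big(1+2\lambda^2z^2+O(z^4)\big),\qquad \Psi_S=\frac{4\lambda^2z^3}{1-z^4}.$$

We distinguish two cases.

(a) If $d\ne4$, then $\Delta_H$ is $\alpha z^2+O(z^4)$ or $O(z^4)$. As $\zeta$ is odd, the last two terms of (9) contain no $z^3$. So the coefficient of $z^3$ in $\Psi_H$ is $-\kappa\ne0$.

(b) If $d=4$, then $\Delta_H=\alpha\Delta_S+O(z^7)$, whence $\Psi_H=\alpha\Psi_S+(1-\alpha)\Psi_E+O(z^7)$. So the coefficient of $z^5$ in $\Psi_H$ is $-2(1-\alpha)\lambda^2\kappa\ne0$.

In particular $m_H\ne0$. Now replace the coordinate $w$ by $w/\phi(z)$, where

$$\phi(z)=\frac1{1-z}\prod_{j\ge0}\big(1+\mu z^{2^j}\big).$$

The multiplier of Newton's method becomes $m_N(z)\phi(z)/\phi(z^2)=2\lambda z$. That of $G_H$ becomes

$$m_H(z)\,\frac{\phi(z)}{\phi(\alpha z^d)}=\Psi_H(z)\big(1+O(z^3)\big).$$

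By Lemma 2.2(ii), $\Psi_H=\beta z^{d-1}(1+O(z^3))$. This series has no term $z^3$ when $d\ne4$ and no term $z^5$ when $d=4$, which contradicts (a) or (b). □

**Note.** Euler's method has to be excluded. For the system (10), $N\circ E$ is constant, so $N\circ E=N\circ N\circ E$.

We say that a system in $\mathbb C^n$ is *uncoupled* if an affine change of the unknowns and an invertible linear combination of the equations turn it into $x_i^2=1$, $i=1,\dots,n$.

If a quadratic map $F:\mathbb C^n\to\mathbb C^n$ has a set $Z$ of $2^n$ simple zeros, Bézout's theorem leaves no other zeros, finite or at infinity. The Euler–Jacobi formula then states that

$$\sum_{y\in Z}\frac{q(y)}{\det F'(y)}=0\qquad\text{for every polynomial } q \text{ of degree at most } n-1. \tag{11}$$

The idea of using (11) to constrain the spectra of idempotents is due to Krasnov and Tkachev [10, Section 4].

**Lemma 4.4.** *Let $F:\mathbb C^n\to\mathbb C^n$ be quadratic with $2^n$ simple zeros. If all the eigenvalues of $F'(x)^{-1}F'(y)$ are $\pm1$ for all $x,y\in Z$, then $F$ is uncoupled.*

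**Proof.** We may assume $n\ge2$ and $0\in Z$. Let $\delta(x,y)=\delta(y,x)$ be the algebraic multiplicity of the eigenvalue $-1$. For $x\ne y$ we have $\delta(x,y)\ge1$, because

$$(F'(x)+F'(y))(y-x)=2(F(y)-F(x))=0.$$

Moreover, $\delta(x,y)=\frac12\big(n-\operatorname{tr}F'(x)^{-1}F'(y)\big)$ is the restriction of an affine function of $y$.

By Bézout's theorem $Z$ lies in no hyperplane. Expanding $x$ and $y$ in an affine basis taken from $Z$, we see that $\delta$ extends to a symmetric function that is affine in each variable:

$$\delta(x,y)=\tau(x)+\tau(y)-2\langle x,y\rangle.$$

Here $\tau=\delta(0,\cdot)$ is linear and $\langle\cdot,\cdot\rangle$ is a symmetric bilinear form. On $Z$ we have $\langle x,x\rangle=\tau(x)$. Also

$$(-1)^{\delta(x,y)}=\frac{\det F'(y)}{\det F'(x)}=(-1)^{\tau(x)+\tau(y)},$$

so $\langle x,y\rangle$ is an integer for $x,y\in Z$.

Let $Z_k=\{y\in Z:\tau(y)=k\}$. By (11), $\sum_{k=0}^n(-1)^k|Z_k|\,k^j=0$ for $0\le j<n$. Since $|Z_0|=1$, this gives $|Z_k|=\binom nk$. Write $Z_1=\{c_1,\dots,c_n\}$ and $Z_n=\{c\}$. Applying (11) to the components of $y\prod_{k=2}^{n-1}(\tau(y)-k)$, we get $c=c_1+\dots+c_n$. Hence

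$$n=\langle c,c\rangle=n+\sum_{i\ne j}\langle c_i,c_j\rangle.$$

Each term of the sum is an integer, and it is at most $0$ because $2-2\langle c_i,c_j\rangle=\delta(c_i,c_j)\ge1$. So all the terms vanish, and the $c_i$ form an orthonormal basis.

Any $y\in Z$ is therefore $\sum k_ic_i$ with integers $k_i=\langle y,c_i\rangle$. The equality $\langle y,y\rangle=\tau(y)$ reads $\sum k_i(k_i-1)=0$, so each $k_i$ is $0$ or $1$. Thus $Z=\{0,1\}^n$ in this basis. The polynomials of degree at most two that vanish on this set are the linear combinations of the $k_i^2-k_i$, and the result follows. □

**Theorem 4.5.** *Let $F:\mathbb C^n\to\mathbb C^n$ be quadratic with $2^n$ simple zeros. If $F$ is uncoupled, all the scalar identities hold for $F$, and there are Gander methods of every order $d\ge3$. If $F$ is not uncoupled, then at every zero:*

*(i) every Gander method has order at most four;*

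*(ii) for every rational $H\in\mathcal G$ other than $H_S$, the maps $N$ and $G_H$ generate a free semigroup.*

**Proof.** On an uncoupled system the methods act coordinate by coordinate, and Lemma 2.1 applies.

(i) By Theorem 4.1, it suffices to prove the following: if the product is power-associative and $x+\frac12x^2$ has $2^n$ simple zeros, then the system is uncoupled. This is clear for $n=1$.

For $n\ge2$ there are at least three non-zero idempotents, so we can choose one, $a$, that is not an identity element. Since $A_{1/2}=\ker F'(-2a)=0$, (A2) splits the system into two independent systems on the non-zero spaces $A_0$ and $A_1$. Their zeros are simple, and by Bézout's theorem each has the maximal number of them. We conclude by induction.

(ii) The words in $N$ and $G_H$ are rational maps, regular at every zero of $F$. So an identity at one zero holds at all of them. By Lemma 4.4, some $F'(x^*)^{-1}F'(y^*)$ has an eigenvalue other than $\pm1$, and it is not $0$ because $y^*$ is simple. As $H_E$ is not rational, Theorem 4.3 applies. □

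## 5. Examples

**Example 1.** Consider the matrix equation $W^2=D^2$, with $D$ positive and diagonal. If $D=I$, the product (5) at $I$ is the Jordan product $\frac12(VW+WV)$. By Theorem 4.1, all the scalar identities hold there.

If $D$ has two entries $d_i\ne d_j$, changing the sign of $d_j$ gives a second zero, and $(d_i-d_j)/(d_i+d_j)$ is an eigenvalue as in Theorem 4.3. So Newton's and Halley's methods generate a free semigroup at $D$. This cannot be seen from diagonal starting matrices, for which the iteration is scalar.

For $D=\operatorname{diag}(2,1)$, the matrices $\begin{pmatrix}2&w\\0&t\end{pmatrix}$ form an invariant plane, on which the equation is equivalent to (10) with $\lambda=1/3$. Table 1 gives the exact images of $(t,w)=(2,1)$. In the last two rows the first coordinates agree, as they must for a scalar equation, but the second ones do not.

Table 1. Images of $(t,w)=(2,1)$

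| Map | $t$ | $w$ |
|---|---|---|
| $N$ | $5/4$ | $3/16$ |
| $Q$ | $4/5$ | $-21/130$ |
| $T$ | $14/13$ | $18/377$ |
| $S=N\circ N=N\circ Q$ | $41/40$ | $27/2080$ |
| $N\circ T$ | $365/364$ | $243/211120$ |
| $T\circ N$ | $365/364$ | $5589/4750928$ |

**Example 2.** Let $F(x,y)=(x^2-y-2,\ y^2-x-2)$. Its zeros are $(2,2)$, $(-1,-1)$ and the two points with $x+y=xy=-1$. The Jacobian determinant $4xy-1$ takes there the values $15$, $3$, $-5$, $-5$. For an uncoupled system these values would agree up to sign.

By Theorem 4.5, no Gander method improves on the fourth order of Super-Halley method at any of the four zeros. Moreover, two different sequences of Newton and Halley steps never define the same map.
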